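# One Larger Square or Ten Stationary Squares Make Monotone Reconfiguration Hard in the Open Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Monotone Sliding Reconfiguration (MSR), labeled objects must slide to their targets one at a time, each at most once. Geft, Halperin, and Nakar proved that MSR is NP-hard in the obstacle-free plane, with a line separating starts from targets, using many squares of each of two sizes. They asked what happens when grid-aligned unit squares move from one full $n\times n$ block to another.

We show that two small changes to this block problem each make it NP-complete. The first replaces the robots of one $2\times2$ group of cells by a single square of side $1+\varepsilon$, for any fixed rational $0<\varepsilon\le1$. The second keeps all robots identical and lets five robots in each block stay in place. With one larger square and blocks that need not be full, the problem remains NP-complete when every other robot has a path avoiding all other starts and targets. In this last setting, with two empty columns between starts and targets, the larger square is necessary, and the smallest infeasible instance has exactly 17 robots. The unmodified block problem remains open.

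## 1 Introduction

Consider labeled square robots in the plane, each with a start and a target position. A *move* translates one robot along a curve while the others stand still. Their interiors must never overlap. *Monotone Sliding Reconfiguration (MSR)* asks whether the robots can be ordered so that each reaches its target in one move.

Hardness proofs for MSR confine some robot to a maze, built from obstacles or from robots that cannot get out of the way. Such a maze is hard to maintain when the plane is empty and a line separates the starts from the targets, because any robot in a wall may simply leave. We study how little must be added to this setting, with grid-aligned unit squares, before it becomes hard.

**Background and related work.** On a connected graph, unlabeled pebbles can always be reconfigured with one move each [2]. Minimizing the number of moves is NP-hard on the grid [2] and for discs [5]. For labeled robots, a solution exists in a *well-formed environment* [3], where every robot has a path that avoids the starts and targets of all the others.

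The closest work is by Geft, Halperin, and Nakar [6]. Two of their NP-hardness results use squares of sides $1$ and $1+\varepsilon$:

- In a *nearly well-formed environment*, only one robot lacks such a path. Their proof uses one larger robot and a maze of obstacles [6, Theorem 1(i)].
- For line-separable instances in the obstacle-free plane, their proof uses linearly many larger robots and positions off the grid [6, Theorem 1(iv)]. They regard this as their strongest negative result.

They also give a structural condition that guarantees a solution. They close by asking about two full $n\times n$ blocks of unit squares separated by an empty column, for which not even an infeasible instance is known.

Van der Horst et al. [7] prove hardness for identical squares in the plane, and Bousquet et al. [1] prove it on grids for instances whose routes can be chosen edge-disjoint. Both replace obstacles by robots whose start equals their target. The number of such robots grows with the input.

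### Contribution

**Negative results.** We show that a constant number of exceptional robots suffices (Theorem 1). One larger robot makes MSR hard under the restrictions of both results of [6] above at once, with all other robots on the grid. It also makes the block problem hard. For identical robots, ten stationary robots make the block problem hard.

From [6] we take the idea of a *pivot robot*, whose path forces other robots to move before or after it, and the variable and clause gadgets along that path. The new ingredient is a maze that maintains itself. A robot that the pivot displaces on its way out has already reached its target, where it walls in the pivot's way in, and vice versa. We arrange that this feedback produces more walls than it consumes, and we spend the surplus on the gadgets.

**Positive results.** Theorem 3 shows that, in the nearly well-formed setting with separated grid configurations, the larger robot cannot be dispensed with and our smallest infeasible instance is optimal.

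**Notation and terminology.** The workspace is always the whole plane, without obstacles. Starts and targets are called *endpoints*. Fix a rational $0<\varepsilon\le 1$.

- A *unit robot* is a unit square whose endpoints are cells of the unit grid. It is *stationary* if its two endpoints coincide.
- A *large robot* is an axis-parallel square of side $1+\varepsilon$ whose endpoints are centered at grid vertices. Each of its endpoints meets four cells.

Two cells are *adjacent* if they share an edge. A moving robot *sweeps* a cell if it overlaps the cell's interior at some time. A path is *endpoint-free* if the robot following it overlaps no endpoint of another robot. The *blocks* are two $n\times n$ squares of cells, side by side, with one empty column between them.

## 2 Hardness results

**Theorem 1.** *MSR in the obstacle-free plane is NP-complete in each of the following variants.*

1. *One robot is large, all others are unit robots with endpoint-free paths, and a vertical line separates the starts from the targets.*
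2. *One robot is large and all others are unit robots. All robots go from the left block to the right block, and every cell of both blocks meets an endpoint.*
3. *All robots are unit robots. Each block holds five stationary robots. The other $n^2-5$ cells of the left block are starts, and the other $n^2-5$ cells of the right block are their targets.*

*Under the Exponential Time Hypothesis (ETH), variant 1 has no $2^{o(N)}$-time algorithm, where $N$ is the number of robots.*

Membership in NP is standard: given an order, each move is a translational motion planning problem for one robot [4, Chapter 13].

We reduce from satisfiability of a formula $\varphi$ whose clauses have two or three literals and in which each literal occurs at most twice. Let $M$ be the number of variables plus the number of clauses. Tovey's transformation [9] brings any 3SAT formula into this form with linear blow-up. So this problem is NP-hard and, by the sparsification lemma [8], has no $2^{o(M)}$-time algorithm under ETH.

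Each construction has a pivot robot $r^*$, to which we apply the following lemma.

**Lemma 1.** *In any solution, $r^*$ does not sweep both the start and the target of another unit robot. Conversely, if all other robots are unit robots with endpoint-free paths, then every path for $r^*$ with this property is part of a solution.*

*Proof.* While $r^*$ moves, every other robot occupies one of its endpoints. For the converse, move the robots whose starts are swept, then $r^*$, and then the rest. ∎

### 2.1 An infeasible instance with one large robot

In Sections 2.1 and 2.2 we measure coordinates in half-units. Grid vertices have even coordinates, and we name a cell by its center, whose coordinates are odd.

**Symmetric instances.** Let $U$ be a finite set of cells not incident to the origin, and let $\sigma$ be an involution of $U$. The origin will always lie inside the bounding box of $U$. Let $\tau$ be a rightward translation of the grid that leaves at least two empty columns between this box and its image. The exact length of $\tau$ is irrelevant.

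In the instance $I(U,\sigma)$, a large robot $r^*$ goes from the origin to its image under $\tau$. For each $z\in U$, a unit robot goes from $z$ to $\tau(\sigma(z))$.

Given a solution, let $E$ be the set of cells $z$ such that $r^*$ sweeps $z$. Let $L$ be the set of cells $z$ such that $r^*$ sweeps $\tau(z)$. Lemma 1 and $\sigma=\sigma^{-1}$ give

$$z\in E\Rightarrow\sigma(z)\notin L,\qquad z\in L\Rightarrow\sigma(z)\notin E\qquad(z\in U).\tag{1}$$

Call two cells *close* if they differ by at most $4$ in each coordinate. A *fence* is a cyclic sequence of cells in the bounding box of $U$ such that consecutive cells are close and the polygon through their centers winds around the origin.

**Lemma 2.** *Each of $E$ and $L$ contains a cell of every fence.*

*Proof.* The center of $r^*$ must cross the polygon. At that moment it is within $L_\infty$-distance $2$ of one end of a polygon edge. The robot overlaps a cell whenever this distance is less than $2+\varepsilon$. This proves the claim for $E$. For $L$, apply the argument to the reversed path and the translated fence. ∎

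Since (1) and Lemma 2 are symmetric in $E$ and $L$, we may exchange the two sets in the arguments below.

**The seed.** Let $\rho(x,y)=(-y,x)$. For $i\in\mathbb Z_4$ put

$$a_i=\rho^i(3,-1),\quad b_i=\rho^i(3,1),\quad c_i=\rho^i(5,-1),\quad d_i=\rho^i(5,1).$$

These 16 cells form the *seed* $U_0$, and $D_i=\{a_i,b_i,c_i,d_i\}$ is an *arm*. Define the involution

$$\sigma_0(a_i)=a_{2-i},\quad \sigma_0(b_i)=b_{3-i},\quad \sigma_0(c_i)=c_{1-i},\quad \sigma_0(d_i)=d_{-i}.$$

```
         starts                     targets
  .   .  d1  c1   .   .      .   .  d3  c0   .   .
  .   .  b1  a1   .   .      .   .  b2  a1   .   .
 c2  a2   *   *  b0  d0     c3  a0   *   *  b3  d0
 d2  b2   *   *  a0  c0     d2  b1   *   *  a2  c1
  .   .  a3  b3   .   .      .   .  a3  b0   .   .
  .   .  c3  d3   .   .      .   .  c2  d1   .   .
```
*Figure 1. The instance $I(U_0,\sigma_0)$. Each unit robot is named after its start. Stars mark the cells met by $r^*$.*

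The cells $b_3=(1,-3)$, $d_0=(5,1)$, $c_1=(1,5)$, $a_2=(-3,1)$ form a fence. So does each rotation $Q_i=\{b_{i-1},d_i,c_{i+1},a_{i+2}\}$. The labeling is chosen so that

$$\sigma_0(D_i)=Q_{-i}.\tag{2}$$

**Lemma 3.** *Suppose that $U\supseteq U_0$ and that $\sigma$ agrees with $\sigma_0$ on all $a_i$ and $b_i$. In any solution, $E$ or $L$ contains an arm.*

*Proof.* Number the *ring cells* counterclockwise modulo $8$ by $q_{2i}=a_i$ and $q_{2i+1}=b_i$. Then $\sigma(q_k)=q_{3k+4}$.

Suppose that $X\in\{E,L\}$ contains no arm. We claim that $X$ contains three consecutive ring cells. If not, list the ring cells outside $X$ counterclockwise. Successive indices in this list differ by at most $3$.

Two such cells are close, unless they are $b_{i-1}$ and $a_{i+1}$ for some $i$. In that case $a_i,b_i\in X$, so one of $c_i,d_i$ is outside $X$. This cell is close to both $b_{i-1}$ and $a_{i+1}$, and we insert it between them. Every edge of the resulting polygon advances counterclockwise about the origin by less than $\pi$. We have thus built a fence that misses $X$, contradicting Lemma 2.

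So if neither $E$ nor $L$ contains an arm, both contain three consecutive ring cells. The image under $\sigma$ of the triple in $E$ has the form $\{q_j,q_{j+3},q_{j+6}\}$. This set meets every three consecutive ring cells, so it meets $L$. This contradicts (1). ∎

**Theorem 2.** *The instance $I(U_0,\sigma_0)$ is infeasible, although all 16 of its unit robots have endpoint-free paths.*

*Proof.* In a solution we may assume $D_i\subseteq E$ for some $i$, by Lemma 3. By (1) and (2), $L$ misses the fence $Q_{-i}$, contradicting Lemma 2.

For the endpoint-free paths, each $c_i$ and $d_i$ lies on the boundary of the bounding box. Each $a_i$ and $b_i$ is adjacent to one of the cells $(\pm3,\pm3)$, from which a free ray leaves the box. ∎

### 2.2 Hardness with one large robot

We now open one exit from the seed and attach to it a corridor, followed by a hall that encodes $\varphi$.

**The corridor.** Let $K=8M+7$, which is odd. Put $x_k=4k+1$ and $e_k=(-1)^k$, and define

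$$u_k=(x_k,3e_k),\quad v_k=(x_k,5e_k),\quad w_k=(x_k,-3e_k),\quad g_k=(x_k,-1),\quad h_k=(x_k,1).$$

Note that $v_0=c_1$, $w_0=b_3$, $g_1=c_0$ and $h_1=d_0$.

Let $\sigma$ agree with $\sigma_0$ on $U_0\setminus\{d_0\}$. Extend it by

$$g_k\leftrightarrow v_{k-1},\quad h_k\leftrightarrow w_k\quad(1\le k\le K),\qquad \sigma(u_k)=u_k\quad(1\le k<K).$$

Throughout, $U$ is the set of cells on which $\sigma$ is defined. We call the cells $(x_k+2,\pm1)$, for even $k$ with $2\le k<K$, *spare*. There are $K-1$ of them.

```
  .   .  d1  v0   .   .   .  v2   .   .   .  v4   .   .
  .   .  b1  a1   .  w1   .  u2   .  w3   .  u4   .  w5
 c2  a2   *   *  b0  h1   .  h2   +  h3   .  h4   +  h5
 d2  b2   *   *  a0  g1   .  g2   +  g3   .  g4   +  g5
  .   .  a3  w0   .  u1   .  w2   .  u3   .  w4   .   .
  .   .  c3  d3   .  v1   .   .   .  v3   .   .   .   .
```
*Figure 2. The seed and a corridor, drawn for $K=5$. Plus signs mark spare cells.*

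The sides of the corridor are the chains

$$\Gamma_0=(a_2,w_0),\qquad \Gamma_1=(a_2,v_0,w_1),\qquad \Gamma_{k+1}=(\Gamma_{k-1},v_k,w_{k+1}).$$

Consecutive cells of a chain are close. Chains of even index run along the lower side, and chains of odd index along the upper side.

Every polygon used in the rest of this subsection, apart from the $Q_i$, contains the edges $v_0a_2$ and $a_2w_0$ and otherwise lies in the half-plane $x\ge1$. Such a polygon winds around the origin, so only closeness needs checking.

**Lemma 4.** *However $\sigma$ is extended further, in any solution both $E$ and $L$ miss $\Gamma_0,\dots,\Gamma_K$ and contain all spare cells.*

*Proof.* A cell $(x,\pm1)$ with $x_{k-1}\le x\le x_k$ is close to both $w_{k-1}$ and $w_k$. It therefore completes $\Gamma_{k-1}$ and $\Gamma_k$ to a fence. By Lemma 2:

$(*)$ If $X\in\{E,L\}$ misses $\Gamma_{k-1}$ and $\Gamma_k$, then $X$ contains every cell $(x,\pm1)$ with $x_{k-1}\le x\le x_k$.

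We show by induction on $k\geq1$ that both sets miss $\Gamma_0,\dots,\Gamma_k$. The claim about spare cells then follows from $(*)$.

For the base case, by Lemma 3 we may assume $D_i\subseteq E$. For $i\ne0$ we still have $\sigma(D_i)=Q_{-i}$, which is impossible as in Theorem 2. Hence $i=0$, and $L$ misses $\sigma(D_0)=\{a_2,w_0,v_0,w_1\}$. These are the cells of $\Gamma_0$ and $\Gamma_1$. By $(*)$, $D_0\subseteq L$, so $E$ misses these cells too.

Now let the claim hold for some $k<K$. Since $\sigma$ fixes $u_k$, one of the two sets misses $u_k$, say $E$. The cell $u_k$ is close to $w_{k-1}$. Each $z\in\{g_{k+1},h_{k+1}\}$ is close to both $u_k$ and $w_k$. Thus $\Gamma_{k-1}$, $u_k$, $z$ and the reverse of $\Gamma_k$ form a fence, and so $z\in E$.

By (1), $L$ misses $v_k$ and $w_{k+1}$, and hence all of $\Gamma_{k+1}$. By $(*)$, $L$ contains $g_{k+1}$ and $h_{k+1}$. By (1) again, $E$ also misses $v_k$ and $w_{k+1}$. ∎

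**The hall.** For $0\le j\le M$, *barrier* $j$ lies in the column $\xi_j=x_K+8j$. It consists of four *posts* $(\xi_j,\pm3)$, $(\xi_j,\pm9)$ and three *doors*

$$\{(\xi_j,y-1),(\xi_j,y+1)\},\qquad y\in\{-6,0,6\}.$$

Barrier $0$ uses only its middle door $\{g_K,h_K\}$. Barriers $1,\dots,M$ represent the variables and clauses of $\varphi$. A variable barrier uses two doors, marked *true* and *false*. A clause barrier uses one door for each of its literals.

The upper cell of every unused door is an additional post. So are the cells $(\xi_j+4,\pm9)$ for $0\le j<M$. In total there are at most $7M+6\le K-1$ posts, one of which is $w_K$.

We complete $\sigma$ as follows.

- Exchange each post other than $w_K$ with a spare cell of its own.
- For each occurrence of a literal in a clause, exchange a cell of its door in the clause barrier with a cell of the variable's door whose mark makes the literal false. Each literal occurs at most twice, so distinct occurrences can use distinct cells.

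Let $I_\varphi=I(U,\sigma)$. It has $O(M)$ robots.

**Lemma 5.** *From every cell not incident to the origin, one can leave the bounding box by a vertical ray, possibly after one horizontal step, without entering a cell of $U$ or a cell incident to the origin. In particular, all unit robots of $I_\varphi$ have endpoint-free paths.*

*Proof.* In the columns $x=-5,-3,3$ and the columns of spare cells, $U$ has cells only at heights $\pm1$. A ray away from the $x$-axis works there.

In the columns $x=\pm1$, a cell at height $\pm3$ steps to $(\pm3,\pm3)$. Cells farther from the axis use a ray directly.

The columns $x_k+2$ for odd $k$ and the columns $\xi_j+2$ contain no cell of $U$. Each remaining column that meets $U$ is next to one of them. ∎

**Lemma 6.** *$I_\varphi$ is feasible if and only if $\varphi$ is satisfiable.*

*Proof.* Suppose there is a solution. By Lemma 4 and (1), both $E$ and $L$ miss all posts.

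Let $X\in\{E,L\}$ and $j\ge1$. We claim that $X$ contains both cells of some door of barrier $j$. Otherwise, pick a cell outside $X$ from each door and build a fence as follows. Extend $\Gamma_K$ from $w_K=(\xi_0,3)$ through the posts of barrier $0$ up to $(\xi_0,9)$, and then along the top of the hall to $(\xi_j,9)$. Extend $\Gamma_{K-1}$ through $(\xi_0,-3)$ to $(\xi_j,-9)$ in the same way. Join the two ends through the posts of barrier $j$ and the picked cells. This fence misses $X$, a contradiction.

Give each variable the mark of a door of its barrier that is contained in $E$. Each clause barrier has a door contained in $L$. This door contains no post, so it belongs to a literal. By (1), the variable door that makes this literal false is not contained in $E$. So the literal is true, and $\varphi$ is satisfied.

Conversely, take a satisfying assignment. Select the corresponding door of each variable, and the door of one true literal in each clause. Move the center of $r^*$ along the $x$-axis to $x=\xi_0+3$. For $j=1,\dots,M$, move it vertically to the height of the selected door of barrier $j$, and then horizontally to $x=\xi_j+3$. Finally, move it straight up.

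This route follows grid lines and $\varepsilon\le1$, so it sweeps only cells incident to grid vertices on the route. The set $W$ of swept cells of $U$ consists of $D_0$, the cells $g_k$ and $h_k$, and the cells of $U$ that are spare or lie in selected doors. By construction, $\sigma(W)\cap W=\emptyset$.

Let $r^*$ follow this route, travel above the instance, and follow the translated route backwards to its target. Lemmas 1 and 5 give a solution. ∎

This proves variant 1 of Theorem 1, including the ETH bound.

### 2.3 Fully packed blocks

From here on, lengths are measured in cells. We show how to fill up an instance without changing its answer.

A *core* is an instance contained in a left and a right $m\times m$ box, whose outermost rings of cells meet no endpoint. It has at most one large robot, and all its other robots are unit robots. Both boxes hold the same number of stationary robots. Every other robot goes from the left box to the right box.

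A *split* partitions the non-stationary unit robots into sets $B$ (before) and $A$ (after). A cell of the left box is *clear* if it meets no endpoint or is the start of a robot in $B$. A cell of the right box is *clear* if it meets no endpoint or is the target of a robot in $A$. The split is *good* if the following hold in each box:

- (a) The clear cells form a connected set.
- (b) Every endpoint of a robot in $A\cup B$ is clear or adjacent to a clear cell.
- (c) The large robot, if any, has a path from its endpoint out through the top of the box. Inside the box this path sweeps only clear cells and the four cells of that endpoint.

**Lemma 7.** *Place the boxes of a core in the top left corners of two blocks of side $n=12m$. In polynomial time one can add unit robots, going from the left block to the right block, so that every cell of both blocks meets an endpoint and the following hold. If the resulting instance is feasible, then so is the core. If the core has a good split, then the resulting instance is feasible.*

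*Proof.* Call a cell of a block *free* if it meets no endpoint of the core. Both blocks have the same number $F\ge143m^2$ of free cells.

The *aisle cells* of a block are the free cells in its top $m$ rows, together with the cells below those rows in columns $2,5,\dots,n-1$. There are at most $56m^2\le\lfloor F/2\rfloor$ of them. Every free cell is an aisle cell or is adjacent to one.

Choose a set $F_B$ of $\lfloor F/2\rfloor$ free cells of the left block that contains its aisle cells. Choose a set $F_A$ of $\lceil F/2\rceil$ free cells of the right block that contains its aisle cells. Add *early* robots from $F_B$ to the free cells of the right block outside $F_A$. Add *late* robots from the remaining free cells of the left block to $F_A$. Both matchings are arbitrary.

Deleting the added robots from a solution leaves a solution of the core. This proves the first claim.

For the second, take a good split, and add the early robots to $B$ and the late robots to $A$. Let $O$ be the connected set of cells outside the blocks. Let $S_B$ be the set of starts of $B$, and $T_A$ the set of targets of $A$.

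The set $O\cup S_B$ is connected. Indeed, the clear cells of the left box lie in $S_B$, are connected by (a), and include the ring, which touches $O$. The other aisle cells reach $O$ vertically, and the rest of $F_B$ is adjacent to aisle cells. Moreover, every start of $A$ is adjacent to $S_B$, by (b) and the choice of aisles. Symmetrically, $O\cup T_A$ is connected and every target of $B$ is adjacent to $T_A$.

We move the robots in three stages.

1. Move $B$ in increasing order of the distance of their starts from $O$ within $O\cup S_B$. Each robot leaves through vacated cells and reaches its target through $O\cup T_A$, which is still empty.
2. Move the large robot, if any, using (c) and the space above the blocks.
3. Move $A$ in decreasing order of the distance of their targets from $O$ within $O\cup T_A$. Each robot leaves through the now empty set $O\cup S_B$, and enters through cells of $T_A$ that are not yet occupied. ∎

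*Proof of Theorem 1, variant 2.* View $I_\varphi$ as a core with $m=O(M)$, where the boxes are wide enough to contain the final vertical part of the route in Lemma 6. Apply Lemma 7. If the resulting instance is feasible, then $\varphi$ is satisfiable by Lemma 6.

If $\varphi$ is satisfiable, let $B$ consist of the robots starting in $W$, and let $A$ consist of the other unit robots. Lemma 5 gives (a) and (b). Since $\sigma(W)\cap W=\emptyset$, the cells of $W$ and of $\tau(W)$ are all clear. The route from Lemma 6 therefore gives (c). ∎

### 2.4 Identical robots

For a unit pivot, a diagonal corridor needs one new wall cell per step, so it yields no surplus. We obtain a surplus by folding the corridor back alongside itself, so that its two halves share a wall. In this subsection, cells are identified with points of $\mathbb Z^2$.

**Mazes.** The *hairpin* $H(\ell,t)$ is the path of cells $p_0=(0,0),p_1,\dots,p_\lambda$ with steps

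$$(\rightarrow\,\uparrow)^{\ell}\ \rightarrow\ \rightarrow\ \downarrow\ (\downarrow\,\leftarrow)^{\ell}\ \downarrow^{\,t}.$$

It has $\lambda=4\ell+3+t$ steps and ends at $(2,y_0)$, where $y_0=-1-t$. Only consecutive cells of the path are adjacent.

A *maze* with $g$ gadgets consists of a hairpin, the *landings* $\{0,\dots,4\}\times\{y_0-1-3j\}$ for $0\le j\le g$, and one gadget between each two consecutive landings. A gadget consists of vertical *lanes* of two cells each, either at $x=0,4$ or at $x=0,2,4$. The *exit* is the cell below the middle of the last landing. Every cell adjacent to the maze, other than maze cells and the exit, is a *wall*.

```
 . . . . # # # .
 . . . # o o o #
 . . # o o # o #
 . # o o # o o #
 # * o # o o # .
 . # # o o # . .
 . . # o # . . .
 . # # o # # . .
 # = = = = = # .
 # | # | # | # .
 # | # | # | # .
 # = = = = = # .
 . # # e # # . .
```
*Figure 3. A maze with hairpin $H(3,2)$ (o, starting at $*$), two landings (=), three lanes (|), walls (#) and exit (e).*

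Order the walls by the first hairpin cell to which they are adjacent, putting those adjacent to none last. Let $\omega(i)$ be the number of walls adjacent to $\{p_0,\dots,p_{i-1}\}$. These are the first $\omega(i)$ walls.

**Lemma 8.** *Let $\ell\ge15$, $1\le t\le8$ and $1\le i\le\lambda$. Then $\omega(i)\le i+4$, except that $\omega(i)=i+5$ for $i=2\ell+5$. The maze has at most $3\ell+21g+46$ walls.*

*Proof.* The number of new walls contributed by each hairpin cell is as follows.

| Cells | New walls per cell |
|---|---|
| $p_0,\ p_1$ | $3,\ 2$ |
| $p_2,\dots,p_{2\ell+1}$ | $1$ |
| $p_{2\ell+2},\ p_{2\ell+3},\ p_{2\ell+4}$ | $2,\ 1,\ 2$ |
| $p_{2\ell+5},\dots,p_{4\ell+3}$ | $0,1,0,1,\dots,0$ |
| the last $t$ cells | at most $2$ |

The zeros occur at the returning cells with $x-y=3$. Their two wall neighbors have $x-y=2$ and are already adjacent to the outgoing part.

Summing gives the first claim for $i\le4\ell+4$, together with $\omega(4\ell+4)=3\ell+9$. For larger $i$ we have $\omega(i)\le3\ell+23\le i+4$.

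At most $3\ell+25$ walls are adjacent to the hairpin. The others lie within $7$ columns and $3g+3$ rows. ∎

**The core $J_\varphi$.** Let $\ell=21M+33$. The left maze has hairpin $H(\ell,8)$ and, for each variable, a gadget with two lanes marked *true* and *false*. The right maze has hairpin $H(\ell+1,4)$ and, for each clause, a gadget with one lane per literal.

Both hairpins have $\lambda=4\ell+11$ steps. By Lemma 8, each maze has at most $3\ell+21M+49=\lambda+5$ walls. Put each maze in a box of side $m=O(M)$ with an empty margin. The robots, all of them unit robots, are as follows.

- The pivot $r^*$ goes from the left $p_0$ to the right $p_0$.
- The first five walls of each maze hold stationary robots.
- For each $i\ge1$ such that the right maze has a $(5+i)$-th wall, a robot goes from the left $p_i$ to that wall.
- For each $i\ge1$ such that the left maze has a $(5+i)$-th wall, a robot goes from that wall to the right $p_i$.
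- For each occurrence of a literal, a robot starts in a cell of its own in the variable lane whose mark makes the literal false. It ends in the upper cell of the literal's lane in the clause gadget.

**Lemma 9.** *If $J_\varphi$ is feasible, then $\varphi$ is satisfiable. If $\varphi$ is satisfiable, then $J_\varphi$ has a good split.*

*Proof.* Consider a solution. The robot $r^*$ sweeps every closed cell that its center touches. So there is a walk through adjacent swept cells from the left $p_0$ to the right $p_0$. It follows that, in either maze, $p_i$ is swept whenever the first $\omega(i)$ walls are unswept, because $p_i$ is then the only way out of $\{p_0,\dots,p_{i-1}\}$.

We show by induction on $i\le\lambda$ that $p_i$ is swept in both mazes. Suppose this holds for all smaller indices. By Lemma 1, the first $i+4$ walls of each maze are unswept (all its walls, if it has fewer).

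The exceptional index in Lemma 8 is $2\ell+5$ in the left maze and $2\ell+7$ in the right maze. So at least one maze has $\omega(i)\le i+4$, and $p_i$ is swept there. Then the first $i+5$ walls of the other maze are unswept, and $p_i$ is swept in that maze as well.

Consequently no wall is swept. The walk must pass through both exits, so it contains a complete lane of every gadget. Give each variable the mark of such a lane. In each clause gadget, the target in some literal's lane is swept, so the corresponding start is not. Hence that variable was not given the mark that makes the literal false. Thus $\varphi$ is satisfied.

Conversely, given a satisfying assignment, select the corresponding lane of each variable and the lane of a true literal in each clause. Let $B$ consist of the robots starting on the left $p_1,\dots,p_\lambda$ or in selected variable lanes. Let $A$ consist of all other non-stationary robots, including $r^*$.

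In both boxes, the cells $p_1,\dots,p_\lambda$, the landings, the selected lanes and the exit are clear, and they form a connected set. For a selected clause lane, this holds because its robot starts in an unselected lane and so belongs to $A$.

In every row, the maze cells, the walls and the exit form an interval. All cells outside these intervals, which we call *outer*, are therefore clear and connected to the ring of the box. The cell below the exit is outer.

It remains to consider the following cells.

- The cell $p_0$ is adjacent to $p_1$.
- Every lane cell is adjacent to a landing.
- Every wall without a stationary robot is adjacent to one of $p_1,\dots,p_\lambda$, to a landing, or to an outer cell.

This gives (a) and (b). Condition (c) is vacuous. ∎

Lemmas 7 and 9 prove variant 3 and complete the proof of Theorem 1.

## 3 Instances that always have a solution

The next theorem shows that variant 1 of Theorem 1 needs its large robot, and that Theorem 2 needs all 16 of its unit robots.

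**Theorem 3.** *Suppose that two neighboring empty columns separate the starts from the targets, and that all robots other than $r^*$ are unit robots with endpoint-free paths. The instance is feasible if $r^*$ is a unit robot. It is also feasible if $r^*$ is large and there are at most 15 other robots.*

*Proof.* Let $\Lambda$ be the line between the two empty columns. By Lemma 1, it suffices to find a path for $r^*$ that sweeps at most one endpoint of every other robot.

Suppose $r^*$ is a unit robot. Move it north from its start. If it meets no other start, it can go around the configuration to $\Lambda$. Otherwise, let $r$ be the first robot whose start it meets, and follow the endpoint-free path of $r$ until the center reaches $\Lambda$. In either case it sweeps no other robot's start, except possibly that of $r$.

In the same way, going north and going south from the target of $r^*$ gives two paths to $\Lambda$. Each sweeps at most one target of another robot, and they do not sweep the same one. Choose a path that avoids the target of $r$, and join the two parts along $\Lambda$.

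Now suppose $r^*$ is large. Consider the four straight axis-parallel motions from its start, each continued until the center reaches $\Lambda$ or is well outside the instance. They sweep pairwise disjoint sets of other robots' starts. Likewise, the four motions from its target sweep pairwise disjoint sets of other robots' targets.

Each of the 16 pairs of motions can be joined without sweeping further endpoints. A unit robot has both endpoints swept by at most one pair. With at most 15 unit robots, some pair gives the required path. ∎

## 4 Conclusion

The block problem of [6] becomes NP-complete after a change to a constant number of robots. Hence, unless P = NP, a polynomial-time algorithm for it cannot extend to instances with one slightly larger robot, or with five fixed cells in each block. For variant 1, the ETH bound matches the $2^N\,\mathrm{poly}(N)$ running time of dynamic programming over subsets of robots [10], up to the constant in the exponent.

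**Future work and open problems.** We have not decided whether the unmodified block problem has an infeasible instance. By Theorem 3, an infeasible instance of unit robots separated by two empty columns needs at least two robots without endpoint-free paths, so the example of Section 2.1 has no direct analogue there. We also do not know whether fewer than ten stationary robots suffice for hardness, or whether the large robot can be replaced by a $1\times(1+\varepsilon)$ rectangle.

## References

1. N. Bousquet, R. El Sabeh, A. E. Mouawad, N. Nishimura. On the complexity of the single-move labeled token routing problem. arXiv:2610.09084, 2026.
2. G. Călinescu, A. Dumitrescu, J. Pach. Reconfigurations in graphs and grids. *SIAM J. Discrete Math.* 22(1), 2008.
3. M. Čáp, P. Novák, A. Kleiner, M. Selecký. Prioritized planning algorithms for trajectory coordination of multiple mobile robots. *IEEE Trans. Autom. Sci. Eng.* 12(3), 2015.
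4. M. de Berg, O. Cheong, M. van Kreveld, M. Overmars. *Computational Geometry: Algorithms and Applications*, 3rd ed. Springer, 2008.
5. A. Dumitrescu, M. Jiang. On reconfiguration of disks in the plane and related problems. *Comput. Geom.* 46(3), 2013.
6. T. Geft, D. Halperin, Y. Nakar. Tractability frontiers in multi-robot coordination and geometric reconfiguration. arXiv:2104.07011.
7. T. van der Horst, M. Löffler, T. Ophelders, T. Peters. Reconfiguration of squares using a constant number of moves each. arXiv:2603.05203, 2026.
8. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4), 2001.
9. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8(1), 1984.
10. R. Wang, K. Gao, D. Nakhimovich, J. Yu, K. E. Bekris. Uniform object rearrangement: From complete monotone primitives to efficient non-monotone informed search. *Proc. ICRA*, 2021.
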